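\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\tp}{^\top}
\newcommand{\ff}{_{\mathrm F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hess}{\operatorname{hess}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{How Much Smoothness Do Exact Penalty Functions over the Stiefel Manifold Lose in Non-Euclidean Norms?}
\author{Claude}
\date{Autonomous unpublished manuscript}

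\begin{document}
\maketitle

\begin{abstract}
The exact penalty function ExPen of Xiao and Liu lets unconstrained methods solve problems over the Stiefel manifold of $n\times p$ matrices. The guarantees of such a method depend on the Lipschitz constant of the gradient in the method's own norm. We ask how much an exact penalty must increase this constant. In the spectral norm, for objectives whose first two derivatives are bounded by one, ExPen loses a factor of order $p$. We prove that every exact model that evaluates the objective once, through a continuous mapping that fixes the manifold, loses $\Omega(\log p)$, provided that $n=p$ or that its penalization depends on $X$ only through $X\tp X$. An explicit model attains $O(\log p)$. For tall matrices, averaging over a random mapping breaks this barrier. If $n-p\ge\max\{11,\gamma p\}$ with $\gamma>0$, we construct a model whose loss is bounded in terms of $\gamma$ alone, and which has the same second-order stationary points as the original problem. In the entrywise maximum norm, every exact model whose gradient on the manifold is linear in the objective loses $\Omega(p^2)$.
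\end{abstract}

\section{Introduction}
Let $n\ge p\ge2$. This paper is about unconstrained reformulations of the problem
\begin{equation}\label{OCP}\tag{OCP}
\min_{X\in\R^{n\times p}}\ f(X)\qquad\text{s.t.}\quad E(X):=X\tp X-I_p=0,
\end{equation}
whose feasible set is the Stiefel manifold $\St$. We write $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_*$ for its dual, the nuclear norm. As in \cite{XL}, we work on $\Omega:=\{X:\norm X_2\le\frac{13}{12}\}$. Every $C^2$ objective satisfies the following assumption after rescaling.

\begin{assumpt}[Normalization of $f$]\label{A1}
The function $f$ is $C^2$ on $\R^{n\times p}$, and for all $X,Y\in\Omega$,
\[
\norm{\nabla f(X)}_*\le1,\qquad \norm{\nabla f(X)-\nabla f(Y)}_*\le\norm{X-Y}_2 .
\]
\end{assumpt}
The class of these functions is denoted by $\ca F$.

\subsection{Motivation}
Xiao and Liu \cite{XL} introduced the penalty function
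\begin{equation}\label{ExPen}\tag{ExPen}
f\big(X(I_p-\tfrac12E(X))\big)+\tfrac\beta4\norm{E(X)}\ff^2 .
\end{equation}
They proved that for large $\beta$ it has the same second-order stationary points in $\Omega$ as \ref{OCP}. Unlike PenC \cite{XLY} and Fletcher's penalty function (see \cite{GEB}), it contains no derivative of $f$. The construction has since been extended to general submanifolds \cite{XLT} and to generalized orthogonality constraints \cite{JXL,ZLXT}. Its purpose is to let any unconstrained method be applied to \ref{OCP}, together with its convergence theory.

These works measure smoothness in the Euclidean norm, in which \ref{ExPen} loses only a constant factor. Many unconstrained methods are built on other norms. Muon \cite{Muon} is based on steepest descent in the spectral norm, and sign descent is steepest descent in the entrywise maximum norm \cite{BPL,BN}. If $\nabla h$ is $L$-Lipschitz from a norm to its dual, then a steepest descent step lowers $h$ by at least $1/(2L)$ times the squared dual norm of $\nabla h$. The standard iteration bound is therefore proportional to $L$. The reason to choose such a norm is to save a power of the dimension in this bound, and a penalty function may cancel the saving.

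Recent ways of combining these methods with orthogonality constraints modify the algorithm. They solve a subproblem on the tangent space \cite{SMR}, or they use infeasible iterations related to the landing method \cite{AP,JV,ZDGY}. We ask what is possible when the algorithm is left unchanged and only the penalty function is redesigned. We know of no earlier lower bound for this question.

\subsection{Contributions}
The \emph{loss} of a penalty model is the worst-case Lipschitz constant of its gradient on $\Omega$, in the spectral norm, over $f\in\ca F$.

\paragraph{A tight bound for single-evaluation models}
The loss of \ref{ExPen} is of order $p$. Consider any model $\Psi(X,f(A(X)))$, where $A$ is continuous and fixes $\St$. Assume that $n=p$, or that $\Psi$ depends on $X$ only through $E(X)$. If the model agrees with $f$ on $\St$ and has the correct minimum value, then its loss is at least $\frac1{120}\log_2p$ (Theorem \ref{T-lower}). For all $n\ge p$, we give a model of this form with loss $O(\log p)$. It needs no matrix factorization, and its infeasible stationary points in $\Omega$ are strict saddles (Theorem \ref{T-upper}).

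\paragraph{A dimension-free randomized model}
For $n-p\ge\max\{11,\gamma p\}$, we construct a model
$\Ex_Uf(A_U(X))+\frac\beta4\norm{E(X)}\ff^2$
that shares its minimizers and second-order stationary points with \ref{OCP} for every $\beta>0$. For $\beta=1/p$ its loss is bounded in terms of $\gamma$ alone. One evaluation of $\nabla f$ yields an unbiased gradient with a dimension-free second moment (Theorem \ref{T-random}). The price is a weaker control of the infeasibility by the gradient, and this price is unavoidable (Theorem \ref{T-eb}).

\paragraph{A polynomial barrier in the maximum norm}
Suppose that the gradient of an exact model at feasible points is linear in $f$, as it is for \ref{ExPen} and for both of our models. Then the smoothness constant in the maximum norm grows by a factor of at least $(p-1)^2/32$ for some $f$ (Theorem \ref{T-max}).

\medskip
These are bounds on smoothness constants, not on oracle complexity. The proofs use classical ideas from Banach space theory \cite{Wells,Hajek,Sobczyk} and from harmonic analysis on matrix balls \cite{Hua,Furstenberg}, which we credit where they appear.

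\subsection{Notations}
We write $\norm{\cdot}_{S_q}$ for the Schatten $q$-norm, $\norm{\cdot}_{\max}$ for the largest absolute value of an entry, and $e_i$ for the coordinate vectors. We set $X_0:=[I_p;0]\in\St$ and $\Delta_i:=e_ie_i\tp\in\R^{n\times p}$.

For a singular value decomposition $X=\sum_{i=1}^p\sigma_iu_iv_i\tp$, let $\ca P(X):=\sum_iu_iv_i\tp$. This mapping is well defined and smooth on matrices of full rank. At $X\in\St$, its derivative is the orthogonal projection $\Pi_X$ onto the tangent space $\ca T_X=\{D:X\tp D+D\tp X=0\}$. The Riemannian gradient and Hessian for the Euclidean metric are $\grad f$ and $\hess f$. The letter $C$ denotes absolute constants, and $C_\gamma$ denotes constants that depend only on $\gamma$.

\subsection{Organization}
Section 2 contains the definitions and the tools for the lower bounds in the spectral norm. Section 3 treats single-evaluation models, Section 4 the randomized model, and Section 5 the maximum norm. Section 6 lists the cases left open.

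\section{Preliminaries}
\subsection{Definitions}
A point $X\in\St$ is a first-order stationary point of \ref{OCP} if $\grad f(X)=0$. It is a second-order stationary point if also $\hess f(X)\succeq0$. For a function $h$ on $\R^{n\times p}$, the same terms refer to $\nabla h$ and $\nabla^2h$.

\begin{defin}
For $h\in C^1(\Omega)$, let $L_2(h)$ be the Lipschitz constant of $\nabla h$ on $\Omega$ from $\norm\cdot_2$ to $\norm\cdot_*$. Let $L_{\max}(h)$ be its Lipschitz constant on $\Omega$ from $\norm\cdot_{\max}$ to the entrywise $\ell_1$-norm.
\end{defin}

\begin{defin}\label{D-exact}
A \emph{penalty model} on a class of objectives assigns a function $h_f\in C^1(\Omega)$ to each $f$ in the class. It is \emph{exact} if, for each such $f$,
\[
h_f=f\ \text{ on }\St,\qquad h_f\ge\min_{\St}f\ \text{ on }\Omega .
\]
The \emph{loss} of a model on $\ca F$ is $\sup_{f\in\ca F}L_2(h_f)$.
\end{defin}
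This weak notion of exactness is the one used in our lower bounds. Our constructions satisfy stronger ones.

\begin{defin}
A model on $\ca F$ is a \emph{single-evaluation model} if
\[
h_f(X)=\Psi\big(X,f(A(X))\big)\qquad\text{for all }f\in\ca F,\ X\in\Omega,
\]
where $\Psi:\Omega\times\R\to\R$ is arbitrary, $A:\Omega\to\R^{n\times p}$ is continuous, and $A(X)=X$ on $\St$. It is \emph{residual-based} if $\Psi(X,t)$ depends on $X$ only through $E(X)$.
\end{defin}
Thus the model may use the bounds in Assumption \ref{A1}, but no other information on $f$. Every model $f(A(X))+\rho(E(X))$ with such an $A$ is residual-based. This includes \ref{ExPen} and the constraint dissolving functions of \cite{XLT} for the constraint $E(X)=0$.

\subsection{Auxiliary lemmas}
The first lemma says that a function that is smooth in $\ell_\infty$ hardly notices a typical coordinate. The halving argument goes back to Wells \cite{Wells}, and the statement is a quantitative form of one that underlies H\'ajek's work on smooth functions on $c_0$ \cite{Hajek}.

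\begin{lem}\label{L-cube}
Let $\psi$ be $C^1$ on $Q=[-\frac1{24},1]^p$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\norm{\nabla\psi(x)-\nabla\psi(y)}_1\le K\norm{x-y}_\infty$. Then
\[
\frac1p\sum_{i=1}^p\psi(e_i)\le\frac{12K}{\log_2p}.
\]
\end{lem}
\begin{proof}
After averaging over the permutations of the coordinates, we may assume that $\psi$ is symmetric and bound $\psi(e_1)$. We use
\begin{equation}\label{Taylor}
|\psi(y)-\psi(x)-\inner{\nabla\psi(x),y-x}|\le\tfrac K2\norm{y-x}_\infty^2 .
\end{equation}
It gives $\psi(e_1)\le K/2$, which suffices if $p\le2^{24}$. Otherwise $m:=\lfloor\log_2(p-1)\rfloor\ge24$. Choose subsets $B_0\supset\dots\supset B_m$ of $\{2,\dots,p\}$ with $|B_j|=2^{m-j}$, and set
\[
d_j:=\tfrac1m\big(\mathbf 1_{B_j}-\mathbf 1_{B_{j-1}\setminus B_j}\big),\qquad y_0:=0,\qquad y_j:=y_{j-1}+d_j .
\]
The vector $y_j$ equals $j/m$ on $B_j$, equals $(l-2)/m$ on $B_{l-1}\setminus B_l$ for $l\le j$, and vanishes elsewhere. Hence $ae_1+y_j\in Q$ for $a\in\{0,1\}$.

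The point $ae_1+y_{j-1}$ is constant on $B_{j-1}$. By symmetry, so is the gradient of $\psi$ there, which is therefore orthogonal to $d_j$. Summing \eqref{Taylor} over $j$ gives
\[
|\psi(ae_1+y_m)-\psi(ae_1)|\le\frac K{2m},\qquad a\in\{0,1\}.
\]
Each number in the list $0,\frac1m,\dots,\frac{m-2}m,1$ is an entry of $y_m$. For each of them except the last, raise one such entry to the next number in the list. The resulting vector has one more entry $1$ and one less entry $0$ than $y_m$, so it is a permutation of $e_1+y_m$. Its $\ell_\infty$-distance to $y_m$ is $2/m$. Since $\norm{\nabla\psi}_1\le K$ on $Q$, we get $|\psi(e_1+y_m)-\psi(y_m)|\le2K/m$. Altogether $\psi(e_1)\le3K/m$, and $\log_2p\le m+1$ completes the proof.
\end{proof}

\begin{prop}\label{P-flat}
Suppose that $X_0$ minimizes $h\in C^1(\Omega)$. Let $0<\tau\le2$ and $t_1,\dots,t_p\in[0,\tau]$. Then
\[
\min_i\,h(X_0-t_i\Delta_i)\le h(X_0)+\frac{12\,\tau^2L_2(h)}{\log_2p}.
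\]
\end{prop}
\begin{proof}
As $X_0$ is interior to $\Omega$, we have $\nabla h(X_0)=0$. The mapping $x\mapsto X_0-\sum_it_ix_i\Delta_i$ sends $Q$ into $\Omega$, and it is $\tau$-Lipschitz from $\ell_\infty$ to the spectral norm. Apply Lemma \ref{L-cube} to its composition with $h-h(X_0)$.
\end{proof}

Let $\ca D_i\subset\Omega$ consist of the matrices obtained from $X_0$ by replacing the $i$-th column with a vector $u\in\operatorname{span}\{e_i,e_{p+1},\dots,e_n\}$ such that $\norm u\le1$. This is a ball of dimension $n-p+1$ whose boundary lies in $\St$. We use the following classical fact \cite[\S25.6]{Steenrod}: for $n>p$, the group $\pi_{n-p}(\St)$ is $\mathbb Z$ or $\mathbb Z/2$, and it is generated by the sphere obtained by fixing $p-1$ columns.

\begin{lem}\label{L-rank}
If $A:\Omega\to\R^{n\times p}$ is continuous and $A(X)=X$ on $\St$, then each $\ca D_i$ contains a point $X_i$ at which $A(X_i)$ is rank deficient.
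\end{lem}
\begin{proof}
If $n=p$, then $\det A$ has opposite signs at the ends of the segment $\ca D_i$. If $n>p$ and $A$ had full rank on $\ca D_i$, then $\ca P\circ A$ would extend the inclusion $\partial\ca D_i\to\St$ continuously to $\ca D_i$. The generator above would then be trivial.
\end{proof}

\section{Single-evaluation models in the spectral norm}
\subsection{Lower bounds}
For a unit vector $v\in\R^p$, let $f_v(X):=(1+\norm{Xv}^2)^{1/2}$. The function $y\mapsto(1+\norm y^2)^{1/2}$ has gradient and Hessian of norm at most one, and $\norm{Dv}\le\norm D_2$. Hence $f_v\in\ca F$. Moreover, $f_v=\sqrt2$ on $\St$, while $f_v(X)=1$ if $Xv=0$.

\begin{theo}\label{T-lower}
Consider an exact single-evaluation model on $\ca F$. If it is residual-based, or if $n=p$, then its loss is at least $\frac1{120}\log_2p$.
\end{theo}
\begin{proof}
Let $h=\Psi(\cdot,1)$ be the penalty function of the objective $f\equiv1$. By exactness, $h(X_0)=1=\min_\Omega h$. Take $X_i\in\ca D_i$ from Lemma \ref{L-rank}, and a unit vector $v_i$ with $A(X_i)v_i=0$. Exactness for $f_{v_i}$ gives
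\[
h(X_i)=\Psi\big(X_i,f_{v_i}(A(X_i))\big)\ge\sqrt2 .
\]
If $n=p$, then $X_i=X_0-t_i\Delta_i$ with $t_i\in[0,2]$. If the model is residual-based, set $t_i:=1-\norm{X_ie_i}$, so that $E(X_i)=E(X_0-t_i\Delta_i)$. In both cases $h(X_0-t_i\Delta_i)\ge\sqrt2$ for every $i$. Proposition \ref{P-flat} with $\tau=2$ yields $\sqrt2-1\le48L_2(h)/\log_2p$.
\end{proof}

\begin{rmk}
For a model $f(A(X))+\rho(E(X))$, we have $\nabla h_f+\nabla h_{-f}=2\nabla h$, with $h$ as in the proof. So for every $f\in\ca F$, the bound holds for $h_f$ or for $h_{-f}$.

For \ref{ExPen}, exactness for $f_{e_1}$ at $X_0-\Delta_1$ forces $\beta\ge4(\sqrt2-1)$. The second derivative of the penalty term at $X_0$ in the direction $X_0$ is $2\beta p$, so the loss exceeds $3p$. Conversely, $\norm{X(I_p-\frac12E(X))-\ca P(X)}_2\le\norm{E(X)}_2^2$, so $\beta=4$ gives an exact model, with loss $O(p)$.
\end{rmk}

Lemma 3.11 of \cite{XL} bounds the infeasibility by the gradient of \ref{ExPen}, in the Frobenius norm. If a dimension-free estimate of this kind is required in the spectral norm, then the logarithm appears for every model, whatever its form.

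\begin{theo}\label{T-eb}
Consider any exact model on $\ca F$, and let $h$ be the penalty function of $f\equiv0$. Suppose that $\mu>0$ and $\norm{\nabla h(X)}_*\ge\mu\norm{E(X)}_2$ whenever $\norm{E(X)}_2\le\frac16$. Then the loss is at least $\frac\mu{96}\log_2p$.
\end{theo}
\begin{proof}
Let $\tau=\frac1{24}$ and $Z_i=X_0-\tau\Delta_i$. On the ball $\norm{X-Z_i}_2\le\tau/2$ we have $\tau/2\le\norm{E(X)}_2\le3\tau$, so $\norm{\nabla h}_*\ge\mu\tau/2$ there. Minimize $h(X)+\frac{\mu\tau}4\norm{X-Z_i}_2$ over this ball. An interior minimizer would satisfy $\norm{\nabla h}_*\le\mu\tau/4$, so the minimum is attained on the boundary. Since $h\ge0$, this gives $h(Z_i)\ge\mu\tau^2/8$. Now apply Proposition \ref{P-flat}.
\end{proof}

\subsection{A model with optimal loss}
Let $q$ be the smallest even integer with $q\ge\log_2p$, so that $\norm H_2\le\norm H_{S_q}\le2\norm H_2$ for $p\times p$ matrices. This smooth substitute for the spectral norm is standard; see \cite{JN}. Writing $E=E(X)$, we define
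\begin{equation}\label{Det}
h_f(X):=f(A(X))+\tfrac{17}4\norm E_{S_q}^2,\qquad A(X):=X\big(I_p-\tfrac12E-\tfrac32E^2\big).
\end{equation}
The additional term makes $A$ flat along zero singular values. Since $\norm E_{S_q}^q=\tr E^q$, the penalty term and its gradient need only $O(\log q)$ products of $p\times p$ matrices beyond those of \ref{ExPen}, and a scalar root.

\begin{theo}\label{T-upper}
For every $f\in\ca F$, the function $h_f$ in \eqref{Det} is $C^1$, is $C^2$ outside $\St$, and has the following properties.
\begin{enumerate}
\item[(i)] $L_2(h_f)\le C\log_2p$.
\item[(ii)] On $\St$, $h_f=f$ and $\nabla h_f=\grad f$. The minimizers of $h_f$ over $\Omega$ are the global minimizers of \ref{OCP}.
\item[(iii)] Every infeasible stationary point $X\in\Omega$ of $h_f$ is rank deficient, and $\nabla^2h_f(X)[D,D]\le-8$ for some $D$ with $\norm D_2=1$.
\item[(iv)] If $\norm{E(X)}_2\le\frac16$, then $\norm{\nabla h_f(X)}_*\ge6\norm{E(X)}_2$.
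\end{enumerate}
In particular, Theorems \ref{T-lower} and \ref{T-eb} are tight up to absolute constants.
\end{theo}
\begin{proof}
(i) The function $N(E)=(\tr E^q)^{2/q}$ is convex and $C^1$ on symmetric matrices, and it is smooth away from $0$. H\"older's inequality and the concavity of $t\mapsto t^{2/q}$ give
\[
|\mathrm DN(E)[H]|\le2\norm E_{S_q}\norm H_{S_q},\qquad 0\le\mathrm D^2N(E)[H,H]\le2(q-1)\norm H_{S_q}^2 .
\]
The mappings $A$ and $E$ are fixed polynomials in $X$ and $X\tp$. So their first two derivatives are bounded by $C$ on $\Omega$, in the spectral norm. If $X=\sum_i\sigma_iu_iv_i\tp$, then
\[
A(X)=\sum_i\alpha(\sigma_i)u_iv_i\tp,\qquad\alpha(\sigma):=\tfrac12(5\sigma^3-3\sigma^5).
\]
As $\alpha$ maps $[0,\frac{13}{12}]$ into $[0,1]$, we have $A(\Omega)\subset\Omega$. By the chain rule, the bilinear form $\nabla^2h_f$ has norm at most $Cq$ on $\Omega\setminus\St$. A segment meets $\St$ in at most two points, and (i) follows.

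(ii) On $[0,\frac{13}{12}]$ we have
\[
0\le1-\alpha(\sigma)=\tfrac12(1-\sigma)^2(3\sigma^3+6\sigma^2+4\sigma+2)\le2(1-\sigma^2)^2,
\]
because the convex function $3\sigma^3+2\sigma^2-4\sigma-2$ is negative at both endpoints. Hence $|f(A(X))-f(\ca P(X))|\le2\norm E_2^2$ on $\Omega$. It follows that $h_f=f\circ\ca P+O(\norm E_2^2)$ and $h_f(X)\ge f(\ca P(X))+\frac94\norm E_2^2$, which gives (ii).

(iii) For an infeasible $X\in\Omega$, set
\[
r_i:=\sigma_i^2-1,\qquad w_i:=\big(|r_i|/\norm E_{S_q}\big)^{q-2},\qquad\lambda_i:=u_i\tp\nabla f(A(X))v_i .
\]
Then $\sum_i|\lambda_i|\le1$. Since $\sum_i(|r_i|/\norm E_{S_q})^q=1$, we also have
\begin{equation}\label{weights}
\sum_{r_i\ne0}w_i\ge1,\qquad\sum_iw_i|r_i|\ge\norm E_{S_q}.
\end{equation}
Differentiating $h_f$ with respect to $\sigma_i$ gives
\begin{equation}\label{diag}
u_i\tp\nabla h_f(X)v_i=\sigma_ir_i\big(17w_i-\tfrac{15}2\sigma_i\lambda_i\big).
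\end{equation}
If $X$ is stationary, then $17\sum_{\sigma_i\notin\{0,1\}}w_i\le\frac{15}2\cdot\frac{13}{12}<\frac{17}2$. By \eqref{weights}, $\sum_{\sigma_i=0}w_i>\frac12$. So $X$ is rank deficient, and $D:=\sum_{\sigma_i=0}u_iv_i\tp$ has spectral norm one. Along $X+tD$, the matrix $A$ changes by $O(t^3)$, and each $r_i=-1$ becomes $-1+t^2$. Therefore $\nabla^2h_f(X)[D,D]=-17\sum_{\sigma_i=0}w_i<-8$.

(iv) We may assume that $X$ is infeasible. By \eqref{weights} and \eqref{diag},
\[
\norm{\nabla h_f(X)}_*\ge\sum_i|u_i\tp\nabla h_f(X)v_i|\ge\Big(17\sqrt{\tfrac56}-\tfrac{15}2\cdot\tfrac76\Big)\norm E_2\ge6\norm E_2 .\qedhere
\]
\end{proof}

\section{A randomized model with dimension-free loss}
Theorem \ref{T-lower} exploits the points at which $A$ loses rank. A random mapping can have singular points and still avoid each given point almost surely. We use this freedom under the following assumption, which holds throughout the section.

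\begin{assumpt}[Tall matrices]\label{A2}
$n-p\ge\max\{11,\gamma p\}$ for some $\gamma>0$.
\end{assumpt}

\subsection{Construction}
Let $\ca B:=\{Y:\norm Y_2\le1\}$. For $Y\in\ca B$, set $S_Y:=(I_p-Y\tp Y)^{1/2}$ and $T_Y:=(I_n-YY\tp)^{1/2}$, so that $T_YY=YS_Y$. For $Z\in\ca B$ with $I_p+Y\tp Z$ invertible, define
\[
\varphi_Y(Z):=Y+T_YZ(I_p+Y\tp Z)^{-1}S_Y .
\]
These are the M\"obius transformations of the matrix ball; see \cite{Harris}. We verify the two classical properties that we need.

\begin{lem}\label{L-mob}
(a) With $R=(I_p+Y\tp Z)^{-1}$,
\begin{equation}\label{defect}
I_p-\varphi_Y(Z)\tp\varphi_Y(Z)=S_YR\tp(I_p-Z\tp Z)RS_Y .
\end{equation}
In particular, $\varphi_Y(Z)\in\ca B$, and $\varphi_Y(Z)\in\St$ if $Z\in\St$.

(b) Let $\norm Y_2,\norm Z_2<1$ and $Y'=\varphi_Y(Z)$. There are orthogonal matrices $Q_1,Q_2$ such that $\varphi_Y(\varphi_Z(U))=\varphi_{Y'}(Q_1UQ_2)$ for all $U\in\St$.
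\end{lem}
\begin{proof}
(a) Put $M=Y\tp Z$. The left-hand side equals $S_YR\tp GRS_Y$, where
\[
G=(I_p+M)\tp(I_p+M)-(I_p+M)\tp M-M\tp(I_p+M)-Z\tp Z+M\tp M=I_p-Z\tp Z .
\]
(b) Consider the form $\norm x^2-\norm y^2$ on $\R^n\oplus\R^p$. The $p$-dimensional subspaces on which it is nonpositive are the column spaces of $[Z;I_p]$ with $Z\in\ca B$. Hence its isometry group acts on $\ca B$. For $\norm Y_2<1$, the matrix
\[
g_Y:=\begin{pmatrix}T_Y^{-1}&0\\0&S_Y^{-1}\end{pmatrix}\begin{pmatrix}I_n&Y\\Y\tp&I_p\end{pmatrix}
\]
is an isometry, and it sends $Z$ to $T_Y^{-1}(Z+Y)(I_p+Y\tp Z)^{-1}S_Y=\varphi_Y(Z)$. By (a), $\norm{Y'}_2<1$. The isometry $g_{Y'}^{-1}g_Yg_Z$ fixes $0\in\ca B$. So it preserves $0\oplus\R^p$ and its orthogonal complement, and it is block diagonal with orthogonal blocks.
\end{proof}

From now on, $U$ and $W$ are independent and uniformly distributed on $\St$.

\begin{lem}\label{L-small}
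Let $Y\in\ca B$ and $s:=\sigma_{\min}(Y+U)$. Then $\sigma_{\min}(I_p+Y\tp U)\ge s^2/2$, and
\[
\mathbb P(s\le\varepsilon)\le C_\gamma\varepsilon^{10}\quad\text{for all }\varepsilon>0,\qquad\Ex\,s^{-9}\le C_\gamma .
\]
\end{lem}
\begin{proof}
For a unit vector $v$ we have $\norm{Yv}\le1=\norm{Uv}$. So $v\tp(I_p+Y\tp U)v\ge\frac12\norm{(Y+U)v}^2$, which is the first claim.

The vector $Uv$ is uniform on the unit sphere of $\R^n$. It lies in a given ball of radius $r$ with probability at most $r^{n-1}$, because the surface area of convex bodies is monotone under inclusion. For $\varepsilon\le1$, take an $\varepsilon$-net of the unit sphere of $\R^p$ with at most $(3/\varepsilon)^p$ points. If $s\le\varepsilon$, then $\norm{Yv+Uv}\le3\varepsilon$ for some $v$ in the net. With $d:=n-p-1$, we get
\[
\mathbb P(s\le\varepsilon)\le(3/\varepsilon)^p(3\varepsilon)^{n-1}=3^{d+2p}\varepsilon^d\le\big(3^{1+3/\gamma}\varepsilon\big)^d,
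\]
since $d\ge\frac{10}{11}\gamma p$. As $d\ge10$ and probabilities are at most one, the tail bound follows. Integrating it gives the moment bound.
\end{proof}

Hence $F(Y):=\Ex_Uf(\varphi_Y(U))$ is defined for every $Y\in\ca B$. It is the Poisson integral of $f|_{\St}$, and the next lemma is its classical mean value property \cite{Hua,Furstenberg}.

\begin{lem}\label{L-mean}
For continuous $f$, the function $F$ is continuous on $\ca B$, and
\[
\Ex_WF(\varphi_Y(tW))=F(Y)\qquad\text{for all }Y\in\ca B,\ |t|<1 .
\]
\end{lem}
\begin{proof}
At each $Y\in\ca B$, the integrand is almost surely continuous in $Y$ by Lemma \ref{L-small}, and it is bounded by $\max_{\St}|f|$. So $F$ is continuous, and it suffices to prove the identity for $\norm Y_2<1$. Lemma \ref{L-mob}(b) gives $F(\varphi_Y(tW))=\Ex_Uf(\varphi_Y(\varphi_{tW}(U)))$. For every orthogonal $Q$ we have $\varphi_{tQW}(QU)=Q\varphi_{tW}(U)$. Thus the law of $\varphi_{tW}(U)$ is left invariant, so it is uniform on $\St$.
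\end{proof}

The square roots in $\varphi_Y$ are not smooth at the boundary of $\ca B$. We remove this defect by a change of variables. Define two $C^3$ functions on $\R$ and a mapping $\ca C:\R^{n\times p}\to\ca B$ by
\[
b(t):=\max\{1-t,0\}^4,\qquad a(t):=\sqrt{(1-b(t)^2)/t},\qquad\ca C(X):=X\,a(X\tp X),
\]
where $a(0)=\sqrt8$. The mapping $\ca C$ replaces each singular value $\sigma$ by $(1-b(\sigma^2)^2)^{1/2}$. For $Y=\ca C(X)$, we therefore have $S_Y=b(X\tp X)$ and $T_Y=b(XX\tp)$. Our model is
\begin{equation}\label{Rand}
\begin{aligned}
h_f(X)&:=\Ex_Uf(A_U(X))+\tfrac\beta4\norm{E(X)}\ff^2,\\
A_U(X)&:=\varphi_Y(U)=Y+b(XX\tp)\,U\,(I_p+Y\tp U)^{-1}\,b(X\tp X),\qquad Y=\ca C(X).
\end{aligned}
\end{equation}
For each $X$, almost surely $A_U(X)\in\St$, and $A_U(X)=X$ if $X$ is feasible.

\subsection{Smoothness}
Write $g_U:=f\circ A_U$ and $g:=\Ex_Ug_U=F\circ\ca C$.

\begin{prop}\label{P-smooth}
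For $f\in\ca F$, the function $g$ is $C^2$ on $\R^{n\times p}$, and $\nabla g=\Ex_U\nabla g_U$. Moreover, $L_2(g)\le C_\gamma$, and $\Ex_U\norm{\nabla g_U(X)}_*^2\le C_\gamma$ for $X\in\Omega$.
\end{prop}
\begin{proof}
All derivatives are measured in the spectral norm. Let $u\in C^3(\R)$ have compact support. Then $\int(1+\xi^2)|\hat u(\xi)|\,d\xi<\infty$, by the Cauchy--Schwarz inequality and Plancherel's theorem. For symmetric $G$ we have $u(G)=\int\hat u(\xi)e^{i\xi G}d\xi$, and Duhamel's formula bounds the $k$-th derivative of $G\mapsto e^{i\xi G}$ by $|\xi|^k$. So $G\mapsto u(G)$ is $C^2$, with bounds that do not depend on the size of $G$.

Apply this to cutoffs of $a$ and $b$. The mappings $\ca C(X)$, $b(X\tp X)$ and $b(XX\tp)$ are then $C^2$, and their derivatives up to order two are bounded by $C$ on $\Omega$. Let $r:=\norm{(I_p+Y\tp U)^{-1}}_2\ge\frac12$. Wherever $r$ is finite, differentiating the inverse gives $\norm{\mathrm DA_U}\le Cr^2$ and $\norm{\mathrm D^2A_U}\le Cr^3$. Lemma \ref{L-small} gives $r\le2s^{-2}$, and $A_U(X)\in\St$. Hence, on $\Omega$,
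\begin{equation}\label{mom}
\norm{\mathrm Dg_U(X)}\le Cs^{-4},\qquad\norm{\mathrm D^2g_U(X)}\le Cs^{-8}.
\end{equation}
The same bounds hold on any bounded set, with a constant that depends on the set.

It remains to justify differentiating under the expectation. Put $g_k:=\Ex_U\mathrm D^kg_U$ for $k=0,1,2$. At each $X$, the integrands are almost surely continuous. By \eqref{mom} and Lemma \ref{L-small}, they are bounded in $L^{9/8}$, locally uniformly in $X$. So each $g_k$ is continuous, by uniform integrability.

Fix a segment $X(t)=X+tD$, $t\in[0,1]$. If $\ca C(X(t))+U$ is rank deficient for some $t$, then $s\le\varepsilon$ at one of $O(1/\varepsilon)$ equally spaced values of $t$. This event has probability $O(\varepsilon^9)$ for every $\varepsilon>0$. So $g_U$ is almost surely $C^2$ near the whole segment, and Fubini's theorem gives
\[
g_k(X+D)-g_k(X)=\int_0^1g_{k+1}(X(t))[D]\,dt,\qquad k=0,1 .
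\]
Thus $g\in C^2$ and $\mathrm D^kg=g_k$. The two bounds follow from \eqref{mom} and Lemma \ref{L-small}.
\end{proof}

\subsection{First-order and second-order relationships}

\begin{theo}\label{T-random}
Suppose that Assumption \ref{A2} holds, $f\in\ca F$ and $\beta>0$. Then the function $h_f$ in \eqref{Rand} is $C^2$ on $\R^{n\times p}$ and has the following properties.
\begin{enumerate}
\item[(i)] $L_2(h_f)\le C_\gamma+C\beta p$.
\item[(ii)] On $\St$, $h_f=f$ and $\nabla h_f=\grad f$.
\item[(iii)] At every infeasible stationary point, $\nabla^2h_f$ has a negative eigenvalue.
\item[(iv)] Over $\R^{n\times p}$, the function $h_f$ has the same global minimizers, local minimizers and second-order stationary points as \ref{OCP}.
\end{enumerate}
In particular, for $\beta=1/p$ the model is exact and its loss is at most $C_\gamma$. In that case, $\nabla g_U(X)+\beta XE(X)$ is an unbiased estimator of $\nabla h_f(X)$, and the second moment of its nuclear norm is at most $C_\gamma$ on $\Omega$.
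\end{theo}
\begin{proof}
The first two derivatives of $\norm{E(X)}\ff^2$ are bounded by $Cp$ on $\Omega$, in the spectral norm. With Proposition \ref{P-smooth}, this gives (i) and the claims on the estimator.

(ii) For $X$ near $\St$ and $Y=\ca C(X)$, we have $\norm{b(X\tp X)}_2\le\norm E_2^4$ and $\norm{Y-\ca P(X)}_2\le\norm E_2^8$. Lemma \ref{L-small} then gives $\Ex_U\norm{A_U(X)-\ca P(X)}_2\le C_\gamma\norm E_2^4$. Hence
\begin{equation}\label{near}
h_f(X)=f(\ca P(X))+\tfrac\beta4\norm E\ff^2+O(\norm E_2^4),
\end{equation}
which implies (ii).

(iii) Let $X$ be an infeasible stationary point. A small change of a singular value $\sigma_i>1$ would leave $\ca C(X)$ fixed and change the penalty term to first order. So $X\in\ca B$. The mapping $\ca C$ is a bijection of $\ca B$, with inverse
\[
Y\mapsto Y\,c(Y\tp Y),\qquad c(t):=\sqrt{\big(1-(1-t)^{1/8}\big)/t},
\]
and $c$ is analytic near $[0,1)$. Moreover,
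\begin{equation}\label{inY}
h_f(X')=F(Y')+\tfrac\beta4\tr\big[(I_p-Y'^\top Y')^{1/4}\big]\qquad\text{for }X'\in\ca B,\ Y'=\ca C(X').
\end{equation}

Let $Y=\ca C(X)$ and $S=S_Y$. For $|t|<1$, set $Y(t):=\varphi_Y(tW)$, and let $X(t)\in\ca B$ be its preimage under $\ca C$. Then $X(0)=X$. With $M:=Y\tp W$, identity \eqref{defect} reads
\[
I_p-Y(t)\tp Y(t)=SN(t)S,\qquad N(t):=(1-t^2)(I_p+tM\tp)^{-1}(I_p+tM)^{-1}\succ0 .
\]
So $Y(t)\tp Y(t)$ is the identity on $\ker S$, and its spectrum on the orthogonal complement of $\ker S$ lies in $[0,1)$. Therefore $X(t)$ is smooth in $(t,W)$.

We have $\Ex W=0$ and $\Ex[W_{ki}W_{lj}]=\delta_{kl}\delta_{ij}/n$. These give $\Ex M=0$, $\Ex M^2=Y\tp Y/n$ and $\Ex M\tp M=\norm Y\ff^2I_p/n$. Expanding $N(t)$, we obtain
\[
\Ex N(t)=I_p-t^2\Big(I_p-\frac{2Y\tp Y+\norm Y\ff^2I_p}n\Big)+O(t^3)\preceq\big(1-\theta t^2+O(|t|^3)\big)I_p,
\]
where $\theta:=1-(p+2)/n>0$. The function $G\mapsto\tr G^{1/4}$ is concave and monotone on positive semidefinite matrices, and $\tr[(S^2)^{1/4}]=\norm{E(X)}\ff^2$. Combining \eqref{inY}, Lemma \ref{L-mean} and Jensen's inequality, we get
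\[
\Ex_Wh_f(X(t))\le h_f(X)-\frac{\beta\theta}{16}\norm{E(X)}\ff^2\,t^2+O(|t|^3).
\]
Since $\nabla h_f(X)=0$, the left-hand side equals
$h_f(X)+\frac{t^2}2\Ex_W\nabla^2h_f(X)[\dot X(0),\dot X(0)]+o(t^2)$.
This proves (iii).

(iv) As $A_U(X)\in\St$, we have $h_f\ge\min_{\St}f+\frac\beta4\norm E\ff^2$ everywhere. So the global minimizers coincide. By (iii), all local minimizers and second-order stationary points of $h_f$ are feasible. By \eqref{near}, a feasible point is a local minimizer of $h_f$ if and only if it is one of \ref{OCP}. Finally, at a feasible stationary point, \eqref{near} gives
\[
\nabla^2h_f(X)[D,D]=\inner{\Pi_XD,\hess f(X)[\Pi_XD]}+2\beta\norm{D-\Pi_XD}\ff^2 .
\]
Hence the second-order stationary points coincide as well.
\end{proof}

\begin{rmk}
Evaluating $A_U$ involves functions of a $p\times p$ matrix and a $p\times p$ linear system. So \eqref{Rand} is not free of factorizations, and we make no claim about its practical speed. By Theorem \ref{T-eb}, no exact model with bounded loss can satisfy a dimension-free estimate like Theorem \ref{T-upper}(iv).
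\end{rmk}

\section{The maximum norm}
We now consider models on the class of all $C^\infty$ objectives, so that the penalty term may depend on $f$ in any way. We call such a model \emph{gradient-linear} if $f\mapsto\nabla h_f(X)$ is linear for each $X\in\St$. This holds for every model $f(A(X))+P_f(X)$ in which $A$ is a fixed $C^1$ mapping and $P_f\ge0$ is $C^1$ and vanishes on $\St$. It also holds for PenC and for \eqref{Rand}, whose gradients on $\St$ equal $\grad f$.

The following lemma adapts a trace argument of Sobczyk \cite{Sobczyk} to a tangent space of $\St$.

\begin{lem}\label{L-proj}
There is a point $\bar X\in\St$ such that every linear projection $J$ of $\R^{n\times p}$ onto $\ca T_{\bar X}$ has norm at least $(p-1)/4$ with respect to $\norm\cdot_{\max}$.
\end{lem}
\begin{proof}
Let $k$ be the largest power of two with $k\le p$. Let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, and let $\bar X:=[H\oplus I_{p-k};0]$. The mapping $\Theta(D):=-HD\tp H$ on $\R^{k\times k}$ has the fixed space $\ca T=\{D:H\tp D+D\tp H=0\}$, of dimension $k(k-1)/2$.

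Padding with zeros maps $\ca T$ into $\ca T_{\bar X}$, and taking the leading $k\times k$ block maps $\ca T_{\bar X}$ into $\ca T$. Composing these mappings with $J$ gives a projection $J'$ of $\R^{k\times k}$ onto $\ca T$, with $\norm{J'}\le\norm J$. View $\Theta$ and $J'$ as $k^2\times k^2$ matrices. All entries of $\Theta$ are $\pm1/k$, and $\norm{J'}$ is the largest absolute row sum of $J'$. Since $\Theta J'=J'$,
\[
\tfrac12k(k-1)=\tr J'=\tr(\Theta J')\le\tfrac1k\,k^2\norm{J'} .
\]
Thus $\norm J\ge(k-1)/2\ge(p-1)/4$.
\end{proof}

\begin{theo}\label{T-max}
Consider an exact, gradient-linear model on $C^\infty(\R^{n\times p})$. For every sufficiently small $\varepsilon>0$, there is an objective $f$ that depends on a single entry of $X$ and satisfies
\[
\sup_X\norm{\nabla f(X)}\ff\le\varepsilon,\qquad L_{\max}(f)\le1,\qquad L_{\max}(h_f)\ge\frac{(p-1)^2}{32}.
\]
\end{theo}
\begin{proof}
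Take $\bar X$ from Lemma \ref{L-proj}, and suppose first that $\grad f(\bar X)=0$. For large $\lambda$, the point $\bar X$ minimizes both $r:=\lambda\norm{\cdot-\bar X}\ff^2$ and $f+r$ over $\St$. By exactness, it minimizes $h_r$ and $h_{f+r}$ over $\Omega$, so their gradients vanish there. Linearity gives $\nabla h_f(\bar X)=0$.

Consequently, $\nabla h_f(\bar X)$ is a linear function of $\grad f(\bar X)$. That is, there is a linear mapping $J:\R^{n\times p}\to\ca T_{\bar X}$ with
\[
\inner{\nabla h_f(\bar X),D}=\inner{\nabla f(\bar X),JD}\qquad\text{for all }f\text{ and }D .
\]
Since $h_f=f$ on $\St$, the mapping $J$ is the identity on $\ca T_{\bar X}$. By Lemma \ref{L-proj}, there are a matrix $D$ with $\norm D_{\max}=1$ and a position $(i,j)$ such that $(JD)_{ij}\ge\kappa:=(p-1)/4$. Set
\[
f(X):=\varepsilon^2\Big(1+\sin\frac{X_{ij}-\bar X_{ij}}\varepsilon\Big),\qquad t:=\frac{2\varepsilon}\kappa .
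\]
Then $f\ge0$, and $f$ satisfies the first two bounds. For small $\varepsilon$, the point $\bar X-tD$ lies in $\Omega$, so
\[
0\le h_f(\bar X-tD)\le\varepsilon^2-t\varepsilon\kappa+\tfrac12L_{\max}(h_f)\,t^2=\varepsilon^2\Big(\frac{2L_{\max}(h_f)}{\kappa^2}-1\Big).
\]
Hence $L_{\max}(h_f)\ge\kappa^2/2$.
\end{proof}

\begin{rmk}
The Riemannian Hessian of this objective has norm at most $1+O(\varepsilon)$ with respect to $\norm\cdot_{\max}$. So the factor is caused by the reformulation, and not by the curvature of $\St$.

For $n=O(p)$, the order $p^2$ in Theorem \ref{T-max} is optimal. On $\Omega$, the Jacobian of the mapping in \ref{ExPen} has norm at most $3$ with respect to $\norm\cdot_2$, and hence at most $3\sqrt{np}$ with respect to $\norm\cdot_{\max}$. If $\norm{\nabla f}\ff\le\varepsilon$, then some $\beta=O(\varepsilon)$ makes \ref{ExPen} exact, and $L_{\max}(h_f)\le9np\,L_{\max}(f)+O(\varepsilon)$. In this remark, the constants in $O(\varepsilon)$ depend on $n$ and $p$.
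\end{rmk}

\section{Conclusion}
The cost of passing from \ref{OCP} to an unconstrained problem depends on the norm. In the spectral norm, the loss of order $p$ incurred by \ref{ExPen} can be reduced to order $\log p$, and no residual-based single-evaluation model does better. For tall matrices, a random mapping removes the logarithm and keeps the second-order equivalence. In the maximum norm, no exact gradient-linear model avoids a factor of order $p^2$.

Two cases are not settled here. Theorem \ref{T-lower} does not cover models with $n>p$ that are not residual-based. We also do not know whether a randomized model can have bounded loss for square matrices.

\end{document}
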